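# The Price of Forgetting in Differential Privacy for Growing Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

A private mechanism for a growing database can start afresh in every phase, or it can build on what it has already published. Kim [Kim17] analyzed one mechanism of each kind, obtained matching guarantees, and conjectured that memory helps under additional assumptions. We ask how accurate the *best* mechanism of each kind can be.

For every workload of linear queries, we determine the optimal error of a memoryless mechanism on a large database, up to logarithmic factors. It grows as the cube root of the final size $T$. Its coefficient is given by the approximate factorization norm, which also governs non-interactive local privacy. We then find the worst-case error for every $T$. For $k$ queries and constant privacy loss, it is $\min\{(kT)^{1/3},T^{3/5}\}$ without memory and $\min\{(\sqrt k\,T)^{1/3},T^{1/2}\}$ with memory of the published answers, again up to logarithmic factors. Memory therefore gives a polynomial advantage with no assumption on the data.

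## 1 Introduction

### 1.1 Privacy for a Growing Database

Suppose that a table gains rows in phases, and that after each phase an analyst needs the counts of $k$ fixed predicates. Differential privacy [DMNS06] must hold for all the releases together.

Kim [Kim17] compares two designs based on the median mechanism [RR10]. *Sequential composition* runs a new copy of it in each phase. The *memory mechanism* instead carries its set of hypothetical databases from one phase to the next.

Both designs touch the data only by counting rows of the current table, and neither asks which rows are new. Neither keeps a secret between phases, since the hypothetical databases can be rebuilt from the answers and their easy/hard labels. This suggests two classes of mechanisms.

**Definition 1.1 (Memory, informally).** A mechanism is *memoryless* if each release is computed from the current unordered table and fresh randomness. It has *public memory* if it may also consult its earlier releases.

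The analyst may remember everything in either case. A memoryless mechanism therefore need not answer all the queries each time. It could publish fragments for the analyst to combine.

### 1.2 Mechanisms with and without Memory

The binary tree mechanism [DNPR10, CSS11] has error polylogarithmic in $T$, but it stores secret information between releases. Private multiplicative weights [HR10] extends to growing databases with error about $\sqrt T$ for exponentially many queries [CKLT18, QY25].

Cummings et al. [CKLT18] also give a memoryless scheduler that reruns a static mechanism, with a polynomially weaker guarantee. To our knowledge, no earlier lower bound shows that such a loss is necessary for a known workload of linear queries.

### 1.3 Earlier Lower Bounds

The closest earlier result is due to Dwork, Naor and Vadhan [DNV12]. They limit stateless mechanisms on a *fixed* database whose queries arrive online. Cohen et al. [CDK+26] extend that argument to separate continual privacy from retroactive continual privacy, using a nonlinear statistic. In both cases the difficulty comes from forgetting queries. Our queries are known in advance, and the difficulty comes from growth alone. Jain et al. [JRSS23] show that periodic recomputation is nearly optimal among all mechanisms for two nonlinear problems. For linear queries, the tree mechanism rules out such a statement.

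Our proofs borrow several ideas. Averaging over a random background to linearize an algorithm appears in [BDKT12, LNW14]. Section 5 adapts the product distributions of fingerprinting arguments [BUV14] and the orthogonality bounds used in local privacy [DJW18, ENU20]. The squared-cosine prior is standard in the van Trees inequality [GL95].

### 1.4 Our Results

Errors are measured in counts, and $\alpha$ is the privacy parameter.

1. **Every workload.** Let $\gamma(\theta)$ be the least factorization norm of a matrix within $\theta$ of the workload $Q$ in every entry, and put
$$\Gamma(Q)=\max_{0\le\theta\le1}\theta\,\gamma(\theta)^2 .$$
For large $T$, the optimal memoryless error is $(\Gamma(Q)T/\alpha^2)^{1/3}$ up to logarithmic factors, even if the mechanism may publish after every row (Theorem 3.1). A new mechanism attains it by refreshing different parts of the workload at different rates. The same function $\gamma$ describes the sample complexity of non-interactive local privacy [ENU20], although our curator is trusted with the whole table.

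2. **Few hard queries.** With public memory, only $O(\sqrt{k\log|X|})$ of the $k$ queries need a new measurement in an average phase, where $X$ is the data universe. This holds for arbitrary data, at error proportional to the phase size (Section 4).

3. **A strict hierarchy.** Theorems 4.1 and 5.1 give the first two rows of the following table. Each entry is the optimal error for the worst workload and schedule of phases, capped at $T$. We suppress logarithmic factors, including powers of $\log|X|$.

| Memory | Optimal error |
|---|---|
| None | $\min\{(kT/\alpha^2)^{1/3},\ (T^3/\alpha^2)^{1/5}\}$ |
| Public | $\min\{(\sqrt k\,T/\alpha^2)^{1/3},\ (T/\alpha)^{1/2}\}$ |
| Unrestricted (known; see Section 1.2 and [BUV14]) | $\min\{\sqrt k/\alpha,\ (T/\alpha)^{1/2}\}$ |

In particular, error $\epsilon T$ on many queries requires $T\approx\epsilon^{-5/2}/\alpha$ without memory and $T\approx\epsilon^{-2}/\alpha$ with it. This gap concerns phases that are small relative to the database. In [Kim17], one phase already holds enough rows to solve the static problem, and sequential composition loses only a logarithmic factor.

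Section 2 gives definitions and two lemmas. Sections 3, 4 and 5 prove the three results in order, and Section 6 lists what remains open.

## 2 Preliminaries

Let $X$ be a finite universe with $|X|\ge2$. A *workload* is a list of queries $f_1,\dots,f_k:X\to[-1,1]$, viewed as the rows of a matrix $Q$. A stream in $X^T$ arrives on a public *schedule* $0=t_0<t_1<\dots<t_K=T$. The *snapshot* $h_j$ is the histogram of the first $t_j$ rows, so the true answers in phase $j$ are $Qh_j$.

After phase $j$ the mechanism publishes a message $Y_j$, and the analyst computes answers $a_j\in\mathbb R^k$ from $Y_1,\dots,Y_j$. Both know $Q$ and the schedule.

**Definition 2.1.** A mechanism has *public memory* if the law of $Y_j$, given the stream and the earlier messages, depends only on $j$, $h_j$ and those messages. It is *memoryless* if this law depends only on $j$ and $h_j$.

**Definition 2.2.** A mechanism is $(\alpha,\tau)$-*differentially private* if the laws $P,P'$ of its transcript on any two streams differing in one row satisfy $P(S)\le e^\alpha P'(S)+\tau$ for every event $S$.

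**Definition 2.3.** A mechanism is $(E,\delta)$-*useful* if $\Pr[|a_{j,i}-(Qh_j)_i|>E]\le\delta$ for every stream, phase $j$ and query $i$. It *has error $E$* if it is $(E,1/3)$-useful.

Our lower bounds need only this weak notion. The upper bounds hold for all answers simultaneously after replacing $\delta$ by $\delta/(kT)$.

Throughout, $0<\alpha\le1$ and $0<\tau\le\alpha^2/4$, and "private" means $(\alpha,\tau)$-differentially private. Put $\rho=\alpha^2/(16\ln(1/\tau))$.

**Theorem 2.4 (Composition [BS16]).** Assign cost $\alpha_0^2/2$ to an $(\alpha_0,0)$-differentially private step. Assign cost $\Delta^2/(2\sigma^2)$ to adding $\mathcal N(0,\sigma^2I)$ noise to a vector of $\ell_2$ sensitivity $\Delta$. An adaptive composition of such steps, with costs fixed in advance and summing to at most $\rho$, is private.

For laws with densities $p,p'$, let $H^2=\frac12\|\sqrt p-\sqrt{p'}\|_2^2=1-\int\sqrt{pp'}$. Their total variation distance is at most $\sqrt2H$. For product laws, $1-H^2=\prod_j(1-H_j^2)$, and hence $H^2\le\sum_jH_j^2$.

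**Lemma 2.5.** The transcripts of a private mechanism on neighboring streams satisfy $H^2\le\alpha^2/2$. If the mechanism is memoryless, its messages satisfy $\sum_jH_j^2\le\alpha^2$.

*Proof.* For $p\ge p'$, the derivative of $(\sqrt p-\sqrt{p'})^2$ in $p$ lies in $[0,1]$. Thus
$$(\sqrt p-\sqrt{p'})^2\le(e^{\alpha/2}-1)^2p'+(p-e^\alpha p')_+\le\tfrac{\alpha^2}{2}p'+(p-e^\alpha p')_+ .$$
Integrating this and the symmetric bound gives $2H^2\le\alpha^2/2+2\tau\le\alpha^2$. For product laws, $\sum_jH_j^2\le-\ln(1-H^2)\le\alpha^2$. □

On a cube of side $W$ with center $c$, the *smooth prior* has density $w(z)\propto\prod_x\cos^2(\pi(z_x-c_x)/W)$. It vanishes outside the cube.

**Lemma 2.6.** If $\|v\|_2,\|v'\|_2\le W/13$, there is a set $\mathcal A$ of prior probability at least $1/2$ with the following property. For every $y$ in the convex hull of $\{0,v,v'\}$, the set $\mathcal A+y$ lies in the cube, and every function $g\ge0$ satisfies
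$$\int_{\mathcal A}w(z)\,g(z+y)\,dz\le4\,\mathbb E_w[g].$$

*Proof.* The partial derivatives of $\sqrt w$ are orthogonal in $L^2$ and have norm $\pi/W$. Hence $\|\sqrt{w(\cdot+v)}-\sqrt w\|_2\le\pi/13$. Where $w(z+v)<w(z)/4$, the squared difference is at least $w(z)/4$. This event therefore has probability at most $4\pi^2/169<1/4$, and likewise for $v'$.

Let $\mathcal A$ consist of the points with $w(z)>0$ where neither event occurs. Since $w$ is log-concave, $w(z+y)\ge w(z)/4$ on $\mathcal A$. Now change variables. □

## 3 The Multirate Mechanism

### 3.1 Mechanism

In this section we fix any element $\bot\in X$, called *blank*, and put $N=|X|-1$. Database sizes are public, so we may subtract $f_i(\bot)$ from each $f_i$. After rescaling, we assume that the blank column of $Q$ is zero and that its largest absolute entry is $1$.

The factorization norm $\gamma_2(V)$ is the minimum, over $V=RA$, of the largest row length of $R$ times the largest column length of $A$. Define
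$$\gamma(\theta)=\min\{\gamma_2(V):\max_{i,x}|V_{ix}-Q_{ix}|\le\theta\},\qquad\Gamma=\max_{0\le\theta\le1}\theta\,\gamma(\theta)^2 .$$
The trivial factorizations give $\gamma_2(Q)^2\le\min\{k,N\}$. The norm also dominates every entry, so $\gamma(1/2)\ge1/2$. Hence $1/8\le\Gamma\le\min\{k,N\}$.

The mechanism splits $Q$ into layers. Later layers are more expensive to measure. Their entries are smaller, however, so their answers change slowly and can be refreshed less often.

**Algorithm 1** The multirate mechanism

- Upon initialization:
  - Let $L=\lceil\log_2 8k\rceil$ and $b=(\Gamma T\ln(2/\delta)/\rho)^{1/3}$.
  - Let $Q_0=0$ and $Q_L=Q$. For $0<\ell<L$, let $Q_\ell$ attain $\gamma(2^{-\ell})$.
  - For $1\le\ell\le L$, factor $Q_\ell-Q_{\ell-1}=R_\ell A_\ell$ optimally, scaled so that the longest column of $A_\ell$ has length $1$.
- Upon receipt of snapshot $h_j$:
  - For each $\ell$ such that $(t_{j-1},t_j]$ contains a multiple of $2^\ell b$, publish $z_\ell=A_\ell h_j+\mathcal N(0,\sigma_\ell^2I)$, where $\sigma_\ell^2=2LT/(2^\ell b\rho)$.
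- The analyst answers $\sum_\ell R_\ell z_\ell$, using the latest $z_\ell$, or $0$ if there is none.

**Theorem 3.1.** There is an absolute constant $C$ such that the following hold for every workload.

(a) On every schedule, Algorithm 1 is memoryless, private and $(E,\delta)$-useful for
$$E=O\!\left(\log(2k)\left(\frac{\Gamma T\ln(2/\delta)\ln(1/\tau)}{\alpha^2}\right)^{1/3}\right).$$

(b) If $T\ge C|X|^5/\alpha$ and each phase has one row, no private memoryless mechanism has error $\frac1{32}(\Gamma T/\alpha^2)^{1/3}$.

Part (b) extends to phases of at most $n$ rows with an additive loss of $n$, because the analyst can reuse answers between phases.

For example, let $Q$ be a $k\times k$ Hadamard matrix with a blank column added. Any $\theta$-approximation $V$ satisfies $(1-\theta)k^2\le\langle Q,V\rangle\le k^{3/2}\gamma_2(V)$, so $\Gamma=\Theta(k)$. Now scale this matrix by $k^{-1/4}$ and add one unscaled predicate. Then $\Gamma=O(k^{1/4})$, whereas $\gamma_2(Q)^2\ge\sqrt k$. So the exact norm, which governs periodic reruns of the Gaussian factorization mechanism, does not give the optimal error.

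### 3.2 Utility and Privacy Analysis

*Proof of Theorem 3.1(a).* Layer $\ell$ is published at most $T/(2^\ell b)$ times, each with sensitivity at most $2$. Its total cost is at most $\rho/L$, so Theorem 2.4 gives privacy.

We have $\gamma_2(Q_\ell)^2\le2^\ell\Gamma$ for all $\ell$. For $\ell=L$ this follows from $\Gamma\ge1/8$. By the triangle inequality, the rows of $R_\ell$ have squared length at most $4\cdot2^\ell\Gamma$. Each answer therefore has Gaussian noise of variance at most $8L^2\Gamma T/(b\rho)$. This noise exceeds $4Lb$ in absolute value with probability at most $\delta$.

The entries of $Q_\ell-Q_{\ell-1}$ are at most $3\cdot2^{-\ell}$ in absolute value, and the latest $z_\ell$ omits fewer than $2^\ell b$ rows. Staleness thus contributes at most $3Lb$, and we may take $E=7Lb$. □

### 3.3 Optimality

We represent an arbitrary memoryless mechanism by one map from histograms into a Hilbert space. Privacy makes the map Lipschitz, and utility forces it to separate histograms with different answers. Averaging its derivative then produces a factorization of $Q$.

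**Lemma 3.2.** Suppose a private memoryless mechanism has error $E\ge2N$ with one row per phase. Let $W=\lfloor T/(2N)\rfloor\ge1$, and let $B\le T/4$ be a positive integer with $250N\alpha\le\sqrt{T/B}$. There is a positive semidefinite $N\times N$ matrix $F$, with diagonal entries at most $2\alpha^2$, such that
$$\|v\|_1\le B,\quad\|v\|_2\le W/13,\quad\|Qv\|_\infty>3E\qquad\Longrightarrow\qquad v^\top Fv>\frac{T}{400B}.$$

*Proof.* Describe a snapshot by its $N$ nonblank counts. Every $h\in\{0,\dots,W\}^N$ is a possible snapshot at each time $t>T/2$. Let $\varphi_t(h)$ be the square root of the density of the corresponding message, and put $\varphi(h)=(\varphi_t(h))_{T/2<t\le T}$.

*Privacy.* Consider the stream that lists the rows of a grid point and then only blanks. Replacing one of its rows by a blank and applying Lemma 2.5 shows that the images of adjacent grid points are within $\sqrt2\alpha$.

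Extend $\varphi$ to $[0,W]^N$ by multilinear interpolation on each unit cell. Each partial derivative is an average of differences along edges, so $\varphi$ is $\sqrt2\alpha$-Lipschitz in $\ell_1$. Let $w$ be the smooth prior on this cube, and set
$$F_{xx'}=\mathbb E_w\langle\partial_x\varphi,\partial_{x'}\varphi\rangle .$$
Then $F_{xx}\le2\alpha^2$ and $v^\top Fv=\mathbb E_w\|\partial_v\varphi\|^2$.

*Utility.* Let $v$ satisfy the three conditions, and write $v=v^+-v^-$ for its positive and negative parts. We build a sequence of $B$ rows whose first $s$ rows have histogram $u_s$. At step $s$, append a type $x$ whose count so far is at most $sv^+_x/B-1$, or a blank if there is none. Then
$$u_s\le sv^+/B,\qquad\|u_s-sv^+/B\|_1\le N .$$
Indeed, appending a nonblank row does not increase the total deficit, and otherwise each coordinate has deficit below $1$. Build $u'_s$ from $v^-$ in the same way. Then $\|Q(u_B-u_B')\|_\infty>3E-2N\ge2E$.

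Apply Lemma 2.6 to $v^+$ and $v^-$. Fix $z\in\mathcal A$ and let $h=\lfloor z\rfloor$. All the points $h+u_s$ and $h+u'_s$ lie in the grid.

For an integer $t\in[T/2,T-B]$, consider two streams that list $h$, then blanks until time $t$, and then the two sequences above. At time $t+B$, some query differs on them by more than $2E$. The transcripts up to that time therefore have total variation distance at least $1/3$. Their first $t$ messages have the same laws, so
$$\sum_{s=1}^B\|\varphi_{t+s}(h+u_s)-\varphi_{t+s}(h+u_s')\|^2\ge\frac19 .$$
There are at least $T/4$ choices of $t$. Summing over them gives
$$\frac1B\sum_{s=1}^B\|\varphi(h+u_s)-\varphi(h+u_s')\|^2\ge\frac T{36B}.$$
Replace the two arguments by $z+sv^+/B$ and $z+sv^-/B$. Each moves by at most $2N$ in $\ell_1$, so each distance changes by at most $4\sqrt2N\alpha\le\frac1{42}\sqrt{T/B}$. By Minkowski's inequality,
$$\frac1B\sum_{s=1}^B\|\varphi(z+sv^+/B)-\varphi(z+sv^-/B)\|^2\ge\frac T{49B}.\tag{3.1}$$

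For almost every $z$, the $s$th summand is at most $\int_0^1\|\partial_v\varphi(z+y_{s,r})\|^2dr$, where $y_{s,r}=\frac sB(rv^++(1-r)v^-)$. Integrating (3.1) against $w$ over $\mathcal A$ and using Lemma 2.6 gives $4v^\top Fv\ge T/(98B)$. □

*Proof of Theorem 3.1(b).* Suppose a mechanism has error $E=\frac1{32}(\Gamma T/\alpha^2)^{1/3}$. Then $E\ge(\alpha T)^{1/3}/64\ge2N$ for large $C$.

Let $\theta$ attain $\Gamma$, so that $\theta\ge1/(8N)$, and put $B=\lceil3E/\theta\rceil\le4E/\theta$. Since $\Gamma\le N$,
$$B/T\le N^{4/3}(\alpha T)^{-2/3}\le C^{-2/3}N^{-2}.$$
For large $C$, Lemma 3.2 applies and $B\le W/13$, which makes its $\ell_2$ condition redundant. By homogeneity, every row $f$ of $Q$ and every $v\in\mathbb R^N$ satisfy
$$\langle f,v\rangle\le\frac{3E}B\|v\|_1+60E\sqrt{B/T}\,\|F^{1/2}v\|_2 .$$
The right side is the support function of the sum of a cube and an ellipsoid. By separation, $f$ belongs to that sum. That is, $f=f'+F^{1/2}r$ with $\|f'\|_\infty\le\theta$ and $\|r\|_2\le60E\sqrt{B/T}$.

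The columns of $F^{1/2}$ have length at most $\sqrt2\alpha$. We have thus factored a $\theta$-approximation of $Q$, and
$$\Gamma=\theta\gamma(\theta)^2\le\frac{7200\,\alpha^2E^2\,\theta B}T\le\frac{28800\,\alpha^2E^3}T=\frac{28800}{32768}\Gamma,$$
a contradiction. □

## 4 The Anchored Mechanism

### 4.1 Mechanism

We now allow public memory. Like the memory mechanism, ours keeps a hypothesis, enlarges it when rows arrive, and corrects it on hard queries. The enlargement follows [CKLT18]. The correction uses multiplicative weights and the exponential mechanism, as in [HLM12].

The added ingredient is an *anchor*, an occasional measurement of the entire workload. The hypothesis then has to explain only the rows received since the last anchor, even though the mechanism cannot identify those rows.

Let $d=\lceil\log_2|X|\rceil$. For a parameter $E\in[1,T]$, call phase $j$ *active* if $(t_{j-1},t_j]$ contains a multiple of $E$. A *step* is one query selection or one scalar measurement. The outcome of every step is published.

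**Algorithm 2** The anchored mechanism with parameters $E\le B$ and step limit $J$

- Upon initialization:
  - Let $\alpha_0=\sqrt{2\rho/J}$, $y=0\in\mathbb R^k$ and $g=0\in\mathbb R^X$. Treat time $0$ as an anchor.
- Upon receipt of snapshot $h$ in an active phase, $s$ rows after the last anchor:
  - If $s>B$, make a new anchor: let $y=Qh+\mathrm{Lap}(2/\alpha_0)^k$ and $g=0$.
  - Otherwise, add uniform mass to $g$ until its total is $s$, and repeat:
    - Let $\Delta=Qh-y-Qg$. Select $i$ with probability proportional to $e^{\alpha_0|\Delta_i|/4}$.
    - Measure $\hat\Delta=\Delta_i+\mathrm{Lap}(2/\alpha_0)$. If $|\hat\Delta|\le3E$, end the phase.
    - Otherwise $i$ is *hard*. Multiply each $g(x)$ by $\exp(\mathrm{sign}(\hat\Delta)Ef_i(x)/s)$ and rescale $g$ to mass $s$.
- Stop publishing rather than exceed $J$ steps. The analyst answers $y+Qg$.

**Theorem 4.1.** Let $\Lambda=\ln(2kdT/(\delta\tau))$. For every workload and schedule, there are private $(O(\Lambda U),\delta)$-useful mechanisms

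(a) without memory, for $U=\min\{T,\ (kT/\alpha^2)^{1/3},\ (dT^3/\alpha^2)^{1/5}\}$;

(b) with public memory, for $U=\min\{T,\ (\sqrt{kd}\,T/\alpha^2)^{1/3},\ (\sqrt d\,T/\alpha)^{1/2}\}$.

Part (a) is routine recomputation, and the last rate in (b) is the familiar one for multiplicative weights. The anchor provides the middle term of (b).

### 4.2 Utility and Privacy Analysis

Call a measurement *good* if its noise is at most $E$ in absolute value. Call a selection *good* if $|\Delta_i|\ge\|\Delta\|_\infty-E$.

**Lemma 4.2.** While all steps are good, Algorithm 2 finds at most $2TBd/E^2$ hard queries in total. Unless the step limit stops it, all its answers have error at most $6E$.

*Proof.* Let $p$ be the histogram of the $s$ rows since the last anchor, so that $\|Qh-y-Qp\|_\infty\le E$. Consider the potential $\Phi=\sum_xp(x)\ln(p(x)/g(x))\ge0$. By the log-sum inequality, adding $n$ rows to $p$ and uniform mass $n$ to $g$ raises $\Phi$ by at most $n\ln|X|$. An anchor resets $\Phi$ to $0$. The total increase is therefore at most $Td$.

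For a hard query, let $f=\mathrm{sign}(\hat\Delta)f_i$. The measurement and the anchor each err by at most $E$, so $\langle f,p-g\rangle>E$. With $\eta=E/s$, Hoeffding's lemma shows that the update lowers $\Phi$ by
$$\eta\langle f,p\rangle-s\ln\sum_x\frac{g(x)}se^{\eta f(x)}\ \ge\ \eta\langle f,p-g\rangle-\frac{s\eta^2}2\ \ge\ \frac{E^2}{2B}.$$
This bounds the number of hard queries. Every active phase ends with $\|Qh-y-Qg\|_\infty\le5E$. At an inactive phase, fewer than $E$ further rows have arrived. □

*Proof of Theorem 4.1.* There are at most $T/E$ active phases and at most $T/B$ anchors. While all steps are good, the loops use at most $2T/E+4TBd/E^2\le6TBd/E^2$ steps, and the anchors use at most $kT/B$. The following limits therefore suffice.

| Mechanism | Memory | $J$ |
|---|---|---|
| Measure all queries in each active phase | None | $kT/E$ |
| Run the loop afresh in each active phase, with $y=0$ and uniform $g$ of mass $s=t_j$ | None | $6dT^3/E^3$ |
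| Algorithm 2 with $B=E\sqrt{k/d}$, if $k\ge d$ | Public | $7T\sqrt{kd}/E$ |
| Algorithm 2 with $B=T$, which never makes a new anchor | Public | $6dT^2/E^2$ |

In the second row, the limit is enforced separately as $6dT^2/E^2$ steps per phase. If $k<d$, the first row replaces the third.

Every step is $(\alpha_0,0)$-differentially private [DMNS06, MT07], so Theorem 2.4 gives privacy. Given the past, a step is bad with probability at most $ke^{-\alpha_0E/4}$. All steps are therefore good with probability at least $1-\delta$ once $\rho E^2\ge8J\ln^2(kJ/\delta)$.

This condition follows from $\alpha^2E^2\ge C\Lambda^3J$ for an absolute constant $C$. Solving for $E$ in each row gives the stated bounds. If the solution exceeds $T$, answer $0$ throughout. □

Suppose $k\ge d$, every phase has $n$ rows, and $E=n$ meets the condition above. The third row then uses at most $3\sqrt{kd}$ hard queries and anchor measurements per phase on average. Section 5.3 of [Kim17] seeks such a saving by assuming that the data change little between phases. The anchored mechanism needs no such assumption.

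## 5 Worst-Case Lower Bounds

### 5.1 Construction

**Theorem 5.1.** There are constants $c,C>0$ such that the following hold whenever $T\ge C$ and $\tau\le\alpha^2/(1100T)$.

(a) For integers $1\le d\le k$, there are a schedule and a workload of at most $k$ queries, with $|X|\le k2^d$, on which every private memoryless mechanism has error at least
$$c\min\{T,\ (kT/\alpha^2)^{1/3},\ (dT^3/\alpha^2)^{1/5}\}.$$

(b) For every $k$, there are a schedule and a workload of at most $k$ queries, with $|X|\le2k$, on which every private mechanism with public memory has error at least
$$c\min\{T,\ (\sqrt k\,T/\alpha^2)^{1/3},\ (T/\alpha)^{1/2}\}.$$

The queries take values $\pm1$, so the theorem also holds for predicates. The idea is that changing a new row has the same effect on a snapshot as changing the very first row. Whatever sensitivity a mechanism needs in any phase is therefore charged to one person.

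**The workload.** Let $m$ be a power of two, and let $\chi_1,\dots,\chi_m$ be the rows of an $m\times m$ Hadamard matrix. Take $X=[m]\times\{\pm1\}^d$, with $d=1$ in case (b). For each $q=(s,a)\in[m]\times[d]$, define $f_q(i,z)=\chi_s(i)z_a$.

For $\mu\in[-1,1]^{m\times d}$, let $P_\mu$ draw $i$ uniformly and then independent signs $z_a$ with means $\mu_{ia}$. Let $v_q\in\mathbb R^{m\times d}$ have $\chi_s$ in column $a$ and zeros elsewhere. For $\mu\in[-\frac12,\frac12]^{m\times d}$ and $0\le u\le\frac12$,
$$P_{\mu+uv_q}=P_\mu\cdot(1+uS_{\mu,q}),\qquad S_{\mu,q}(i,z)=\frac{\chi_s(i)z_a}{1+z_a\mu_{ia}} .\tag{5.1}$$
This shift raises the mean of $f_q$ by $u$.

We have $|S_{\mu,q}|\le2$. Given $i$, the variables $z_a/(1+z_a\mu_{ia})$ are independent, with mean $0$ and variance at most $4/3$. Orthogonality of the $\chi_s$ gives $\mathbb E_{P_\mu}(\sum_q\lambda_qS_{\mu,q})^2\le\frac43\|\lambda\|_2^2$. By duality, every $r:X\to\mathbb R$ satisfies
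$$\sum_q\big(\mathbb E_{P_\mu}[S_{\mu,q}\,r]\big)^2\le\tfrac43\,\mathbb E_{P_\mu}[r^2].\tag{5.2}$$

**The stream.** Use $K=\lfloor T/n\rfloor$ phases of $n\ge2$ rows. Leftover rows form a final phase that we ignore. In the *reference stream*, each phase consists of a fixed row $x_0$ and $n-1$ independent rows from $P_\mu$. Here $\mu$ has the smooth prior $w$ on $[-\frac12,\frac12]^{m\times d}$. In case (a), one $\mu$ serves all phases. In case (b), each phase draws its own.

For phase $j$ we define a *pool* of $R-1$ rows and a *context* $Z$.

- In case (a), the pool consists of all random rows so far, $R=j(n-1)+1$, and $Z$ is empty.
- In case (b), the pool consists of the random rows of phase $j$, $R=n$, and $Z$ records the rows and messages of earlier phases.

In both cases $Z$ is independent of the pool and of its parameter $\mu$.

Let $M_Z(g+x)$ be the density of $Y_j$ when the pool has histogram $g$ and the copy of $x_0$ in phase $j$ is replaced by $x$. This density depends on these $R$ rows only through their histogram. Define
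$$G_q(\mu,Z,g)=\Big\|\sum_xP_\mu(x)S_{\mu,q}(x)\,M_Z(g+x)\Big\|_1 .$$
Let $G_q(\mu)$ be its expectation over $Z$ and a pool drawn from $P_\mu$. It measures how strongly the message reacts to one row moving in direction $q$.

### 5.2 Privacy Analysis

Fix two neighboring streams, with transcript laws $P$ and $P'$. Given the earlier messages, let $p_j,p'_j$ be the two densities of $Y_j$. Write
$$p_j'=p_j+p_jr_j+\xi_j,\qquad r_j=\min\{p_j'/p_j,\,81\}-1,\qquad\xi_j=(p_j'-81p_j)_+,$$
with $r_j=0$ where $p_j=0$.

**Lemma 5.2.** A private mechanism satisfies $\sum_j\mathbb E_P\int p_jr_j^2\le400\alpha^2$, and $\mathbb E_P\int\xi_j\le11\tau$ for each $j$.

*Proof.* Let $L_j$ be the likelihood ratio of $P'$ to $P$ on the first $j$ messages. Privacy gives $P[L_j<1/9]\le\frac e9P[L_j<1/9]+\tau$, so this probability is at most $2\tau$.

Let $H_j^2=H^2(p_j,p'_j)$ and $\Sigma=\sum_{j\le K}H_j^2\le K$. Since $(1-H_j^2)e^{H_j^2}\le1$, conditioning on one message at a time gives $\mathbb E_P[\sqrt{L_K}\,e^\Sigma]\le1$. By Lemma 2.5,
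$$\mathbb E_P[\sqrt{L_K}\,\Sigma]\le1-\mathbb E_P\sqrt{L_K}\le\alpha^2/2 .$$
Splitting at $L_K=1/9$ yields $\mathbb E_P\Sigma\le3\alpha^2/2+2\tau K\le2\alpha^2$. Also $(t-1)^2\le100(\sqrt t-1)^2$ for $0\le t\le81$, so $\int p_jr_j^2\le200H_j^2$. This proves the first claim.

When $L_{j-1}\ge1/9$, we have $\xi_j\le9(L_{j-1}p_j'-9p_j)_+$. By privacy of the first $j$ messages, the expected integral of the right side is at most $9\tau$. The remaining case contributes at most $2\tau$. □

**Lemma 5.3.** For some phase $j\in(K/2,K]$,
$$\frac1{md}\sum_q\mathbb E_w[G_q]\le\frac{40\alpha}{\sqrt{mdK}}+22\tau .$$

*Proof.* Compare the reference stream with the neighbor whose *first* row is changed from $x_0$ to $x$. In every phase $j$, the neighbor has the snapshot that we would get by changing the copy of $x_0$ in phase $j$. Thus $p_j=M_Z(g+x_0)$ and $p'_j=M_Z(g+x)$. Write $r_{j,x}$ and $\xi_{j,x}$ for the resulting terms, and put
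$$\kappa_j=\mathbb E\sum_xP_\mu(x)\int p_jr_{j,x}^2 .$$
In case (a), $\mu$ is the same in all phases, so Lemma 5.2 gives $\sum_j\kappa_j\le400\alpha^2$. In case (b), every $P_\mu$ is at most $3/2$ times the uniform distribution, so $\sum_j\kappa_j\le600\alpha^2$. In either case, some $j>K/2$ has $\kappa_j\le1200\alpha^2/K$.

Since $S_{\mu,q}$ has mean zero, the term $p_j$ cancels in the definition of $G_q$. By Cauchy–Schwarz,
$$G_q(\mu,Z,g)\le\Big(\int p_j\,\big(\mathbb E_{x\sim P_\mu}[S_{\mu,q}(x)r_{j,x}]\big)^2\Big)^{1/2}+2\,\mathbb E_{x\sim P_\mu}\int\xi_{j,x}.$$
Average over $q,\mu,Z,g$. Jensen's inequality, (5.2) and Lemma 5.2 give the bound $\sqrt{4\kappa_j/(3md)}+22\tau$. □

### 5.3 Utility Analysis

A useful mechanism must notice a burst of $b$ biased rows. We show that a pool of about $b\sqrt m$ rows hides the direction of the burst. A memoryless mechanism faces a pool as large as the whole database, and this is the source of the gap between (a) and (b).

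**Lemma 5.4.** Suppose the mechanism has error $E$. If $b$ is an integer with $\max\{8E,768\}\le b\le n$ and $R\ge7b\sqrt m$, then $\mathbb E_w[G_q]\ge1/(24b)$ for every $q$.

*Proof.* Fix $q$ and $\mu$, and let $P^*=P_{\mu+v_q/2}$. Generate the earlier phases as in the reference stream. Fill phase $j$ with $n$ independent rows, the last $\ell$ from $P^*$ and the rest from $P_\mu$. Let $V$ list all rows before the last $b$ rows of phase $j$. For $0\le\ell\le b$, let $\nu_\ell$ be the law of $(V,Y_1,\dots,Y_j)$.

Consider the statistic
$$a_{j,q}-\sum_{x\in V}f_q(x)-b\,\mathbb E_{P_\mu}[f_q].$$
By Chebyshev's inequality, the sum of $f_q$ over the last $b$ rows deviates from its mean by $b/8$ or more with probability at most $1/12$. The statistic is thus below $b/4$ with probability at least $7/12$ under $\nu_0$. It is above $b/4$ with probability at least $7/12$ under $\nu_b$. Hence $\|\nu_b-\nu_0\|_1\ge1/3$.

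For $0\le\ell<R$, let $G^{(\ell)}$ be the expectation of $G_q(\mu,Z,g)$ when $g$ has $\ell$ rows from $P^*$ and $R-1-\ell$ rows from $P_\mu$. The laws $\nu_\ell$ and $\nu_{\ell+1}$ differ in the distribution of one row. Conditioning on all other rows and on the earlier messages, (5.1) gives $\|\nu_{\ell+1}-\nu_\ell\|_1\le G^{(\ell)}/2$. Therefore
$$\sum_{\ell<b}G^{(\ell)}\ge2/3 .$$

Put $\eta=b/(2R)$, so that $\|\eta v_q\|_2\le1/13$. Take $\mathcal A$ from Lemma 2.6 with $v=v'=\eta v_q$, and suppose $\mu\in\mathcal A$.

For $0\le u\le\eta$, we have $P_{\mu+uv_q}=(1-2u)P_\mu+2uP^*$. The product $P_\mu S_{\mu,q}$ is the derivative of this affine function of $u$, so it is unchanged when $\mu$ moves along $v_q$. It follows that $G_q(\mu+uv_q)$ is the mean of $G^{(\ell)}$ for $\ell\sim\mathrm{Bin}(R-1,2u)$.

The derivative of $\Pr[\mathrm{Bin}(R,p)>\ell]$ in $p$ is $R\Pr[\mathrm{Bin}(R-1,p)=\ell]$. Hence
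$$\int_0^\eta G_q(\mu+uv_q)\,du=\frac1{2R}\sum_\ell G^{(\ell)}\Pr[\mathrm{Bin}(R,b/R)>\ell]\ge\frac1{6R},$$
because a binomial variable with integer mean $b$ has median $b$. Integrating against $w$ over $\mathcal A$ gives $4\eta\,\mathbb E_w[G_q]\ge1/(12R)$. □

*Proof of Theorem 5.1.* Let $U$ be the relevant minimum, and put $b=\lfloor c_0U\rfloor$ for a small constant $c_0\le1/56$. Since $U\ge T^{1/3}$, we have $b\ge768$ for large $C$. Suppose a mechanism has error $b/8$.

In case (a), take $n=b$, and let $m$ be the largest power of two not exceeding $\min\{k/d,\,(T/(56b))^2\}$. For $j>K/2$, we have $R\ge Kn/4\ge T/8\ge7b\sqrt m$.

In case (b), let $m$ be the largest power of two not exceeding $\min\{k,\,(T/(8b))^2\}$, and take $n=R=\lceil7b\sqrt m\rceil\le T$.

Since $22\tau\le1/(48b)$, Lemmas 5.3 and 5.4 give $(1920\,\alpha b)^2\ge mdK$. Substituting $K\ge T/(2n)$, we obtain an absolute constant $c_1>0$ such that
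$$\alpha^2b^2\ge c_1\frac Tb\min\Big\{k,\frac{dT^2}{b^2}\Big\}\ \text{ in case (a)},\qquad\alpha^2b^2\ge c_1\frac Tb\min\Big\{\sqrt k,\frac Tb\Big\}\ \text{ in case (b)}.$$
Either inequality implies $b\ge c_2U$, with $c_2>0$ independent of $c_0$. Choosing $c_0<c_2$ gives a contradiction. □

### 5.4 One Row per Phase

The schedules above deliver rows in batches. For small $\alpha$, the exponent $3/5$ persists even if the mechanism sees every intermediate snapshot.

**Proposition 5.5.** There are constants $c,C>0$ such that, if $C/T\le\alpha\le T^{-3/8}$, some workload of at most $T$ queries forces error at least $c(T^3/\alpha^2)^{1/5}$ on every private memoryless mechanism with one row per phase.

*Proof.* Put $M=\alpha T$, so that $\alpha\le M^{-3/5}$. Let $N$ be the largest power of two not exceeding $M^{4/5}$. Take the $N\times N$ Hadamard workload with a blank column added.

Suppose the error is $E=cM^{3/5}/\alpha$, and let $B=\lceil4E\rceil$. Choosing $c$ small and then $C$ large ensures that
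$$E\ge2N,\qquad52B\sqrt N\le T,\qquad250N\alpha\le\sqrt{T/B}.$$
Lemma 3.2 then applies to each vector $v=B\chi_s/N$. Averaging over $s$ gives
$$\frac T{400B}\le\frac{B^2}{N^2}\operatorname{tr}F\le\frac{2\alpha^2B^2}N .$$
Thus $(\alpha B)^3\ge M^{9/5}/1600$. This contradicts $\alpha B\le5cM^{3/5}$ for small $c$. □

## 6 Conclusion

We have shown that remembering published answers improves the optimal error on a growing database by a polynomial factor. For a fixed workload and large $T$, the ability to keep secrets gives a further polynomial improvement. Without memory, the single quantity $\Gamma(Q)$ determines the long-run error of every workload up to logarithmic factors.

Our upper bounds use a workload known in advance, and they concern new mechanisms. We have not improved the analysis of the particular algorithm in [Kim17]. With one row per phase and constant $\alpha$, Theorems 3.1 and 4.1 already separate the two classes, but we do not know whether the exponent $3/5$ is optimal there. It also remains open to find the analog of $\Gamma(Q)$ for public memory, and to determine what a bounded number of secret bits can achieve.
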